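\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Avoiding Deadlocks beyond Wise States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Items travel along given simple routes in a network where each vertex $v$ can hold $b(v)$ of them. A state is \emph{safe} if all items can be delivered. Call $v$ a \emph{unit vertex} if $b(v)=1$, and call a state \emph{wise} if all unit vertices are empty. Oriolo and Russo Russo proved that a wise state without weak deadlock sets is safe, and that on trees the converse holds.

We extend both statements to states that are not wise. On any network, a state is safe if the items at unit vertices do not wait for each other cyclically and a Hall-type inequality holds strictly. This sufficient condition can be tested in polynomial time, and for wise states it is exactly the absence of weak deadlock sets. We then characterize safety, again in polynomial time, when no unit vertex lies on a cycle and no item at a unit vertex has traffic both against it and behind it.

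Neither of the last two hypotheses admits a single exception, unless \textsc{p}${}={}$\textsc{np}. With one unit vertex and $b=2$ everywhere else, deciding safety is \textsc{np}-complete on trees, and also for wise states on networks with one cycle. This answers the question of Oriolo and Russo Russo on trees with $b\le 2$.
\end{abstract}

\section{Introduction}

A train, a packet or a part in a manufacturing cell keeps its place while it asks for the next one. Several such items may therefore end up waiting for each other forever. A controller that wants to avoid these deadlocks, without forbidding harmless moves, must be able to tell whether the network can still be emptied from a given state.

When routes are fixed and each vertex $v$ has a buffer of $b(v)$ slots, this is the \emph{Deadlock Safety Problem} (\textsc{dsp}). It is polynomial on every network when $b\ge2$~\cite{BBB}, and \textsc{np}-hard on trees when $b\le3$~\cite{AIP}. The difficulty thus comes from the \emph{unit vertices}, those with $b(v)=1$. In a railway they model the single-track sections.

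Oriolo and Russo Russo~\cite{OR} studied \emph{wise} states, in which all unit vertices are empty. They showed that a wise state is safe if it has no \emph{weak deadlock set}, and that on trees this condition is also necessary. Their characterization for trees extends to states whose occupied unit vertices are leaves. It does not cover a train standing on a single track between two stations.

\smallskip
{\bf Our contribution.}
We call an item at a unit vertex \emph{parked}. A parked item closes the way to other items, and it may have to take a free slot from them in order to move on. We introduce two tools to deal with such items, and then show where exact tests must stop.

The first tool is the \emph{surplus} of a state, which compares the slots of each part of the network with the claims made on them. On every network and for any number of parked items, a state is safe if its surplus is positive and the parked items do not wait for each other cyclically (Theorem~\ref{thm:surplus}). Both conditions can be tested in polynomial time. For wise states this is exactly the sufficient condition of~\cite{OR}.

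The second tool is the \emph{blocking set}, a relaxation of the weak deadlock set. Suppose that no unit vertex lies on a cycle, and that no parked item is \emph{contested}, that is, has traffic both against it and behind it. Then a state is safe if and only if it has no blocking set, which can be decided in polynomial time (Theorem~\ref{thm:exact}). This contains the characterization for $b\ge2$ of~\cite{BBB} and both characterizations for trees of~\cite{OR}.

Finally, \textsc{dsp} is \textsc{np}-complete when \emph{one} vertex has $b=1$ and all others have $b=2$ (Theorem~\ref{thm:hard}). This holds on trees, for states of surplus zero with one parked item. It also holds for wise states on networks with one cycle. So, unless \textsc{p}${}={}$\textsc{np}, no polynomial test covers surplus zero, or one contested item, or one unit vertex on a cycle. In particular \textsc{dsp} is \textsc{np}-complete on trees with $b\le2$, which answers the second question in~\cite{OR}.

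\smallskip
Definitions and examples complete this section. Section~\ref{sec:lit} reviews the literature and Section~\ref{sec:wise} states the results of~\cite{OR}. Sections~\ref{sec:surplus} and~\ref{sec:block} treat the surplus and blocking sets. Section~\ref{sec:hard} contains the hardness proof, and Section~\ref{sec:end} some open questions.

\subsection{Definitions}

We use the model of~\cite{OR}. A network is an undirected graph $G=(V,E)$ with integer sizes $b(v)\ge1$. A \emph{state} is a finite set of items. Each item has a \emph{route}, a simple path with at least one edge from the vertex where it sits to its \emph{destination}. At most $b(v)$ items sit at $v$. The vertex is \emph{full} if exactly $b(v)$ do, and \emph{free} otherwise.

A \emph{move} takes an item to the next vertex of its route, which must be free. If that vertex is the destination, the item is \emph{delivered} and disappears. A state is \emph{safe} if some sequence of moves delivers all items, and \emph{bound to deadlock} otherwise.

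\medskip\noindent
{\bf The Deadlock Safety Problem.} {\bf Given} $(G,b)$ and a state, as a list of its items with their routes, {\bf decide} whether the state is safe.

\begin{definition}[Stations and Legs]
A \emph{station} is a vertex with $b(v)\ge2$. Cutting a route at those of its inner vertices that are stations splits it into \emph{legs}. The first one is the \emph{current leg} of the item.
\end{definition}

The inner vertices of a leg are unit vertices. Its last vertex is a station or the destination. A state is \emph{wise} if it has no parked item.

\begin{definition}[Strong and Weak Deadlock Sets~\cite{BBB,OR}]
The \emph{wise follower} of an item is the first vertex of its route, after the initial one, that is a station, an occupied unit vertex or the destination. A non-empty set $Q$ of full vertices is a \emph{strong deadlock set} if it contains the next vertex of every item in $Q$. It is a \emph{weak deadlock set} if it contains the wise follower of every item in $Q$.
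\end{definition}

The items in a strong deadlock set never move, so a state with such a set is bound to deadlock.

\subsection{Examples}

\paragraph*{Example 1.}
Take the line $S_0,z_1,S_1,\dots,z_n,S_n$ with $b(S_i)=2$ and $b(z_i)=1$. For $i=1,\dots,n$, put an item with destination $S_n$ at $z_i$ and an item with destination $S_0$ at $S_i$. All unit vertices are occupied and none is a leaf. Theorem~\ref{thm:surplus} will certify that this state is safe.

\paragraph*{Example 2.}
Take a star with centre $z$, leaves $A,B,C$ and $b=1$. Put an item for $B$ at $A$, an item for $A$ at $B$, and an item for $C$ at $z$. There is no weak deadlock set, yet the items at $A$ and $B$ can never pass each other. Here $\{A,B\}$ will be a blocking set.

\section{Related literature}\label{sec:lit}

{\bf Complexity results.}
Arbib, Italiano and Panconesi~\cite{AIP} showed that \textsc{dsp} is hard on grids for $b=1$, easy on trees for $b=1$, and hard on trees for $b\le3$. For $b=1$, Abrahamsen et al.~\cite{AGHU} give a polynomial algorithm when each vertex lies on at most two routes, and prove hardness for three routes. We know of no earlier hardness result with a bounded number of unit vertices.

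\smallskip
{\bf Sufficient conditions.}
For $b\ge2$, strong deadlock sets are the only obstruction~\cite{BBB,RLF}. Doshi et al.~\cite{DTA} use this as a linear-time test in railway scheduling. Lin et al.~\cite{LNZK} use a first-in-first-out version for guided vehicles, again with buffers of size at least two. Other easy cases restrict the routes, for instance by giving each unit vertex a single predecessor or a single successor; see~\cite{LR} and the review in~\cite{OR}. Our results do not subsume those cases. The closest work to ours is~\cite{OR}.

\smallskip
{\bf Techniques.}
From~\cite{OR} we take the idea of never stopping an item on a unit vertex, and the cut argument in Lemma~\ref{lem:block}. Working inside a minimal tight set of a submodular function, as in Lemma~\ref{lem:exists}, is a standard method; see Lov\'asz's proof of Edmonds' branching theorem~\cite{Lov}. The digraph in Section~\ref{sec:hard} follows a scheme that is common in hardness proofs for games, where a first pass through the variables opens doors for a second pass through the clauses; see e.g.~\cite{ADGV}.

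\section{The case of wise states}\label{sec:wise}

The following collects Theorems 3, 4 and 5 of~\cite{OR}.

\begin{theorem}[\cite{OR}]\label{thm:OR}
\begin{enumerate}
\item[(i)] On any network, a wise state without weak deadlock sets is safe.
\item[(ii)] On a tree, a state that is wise, or whose parked items are all at leaves, is safe if and only if it has no weak deadlock set.
\end{enumerate}
\end{theorem}

In a wise state the wise follower of an item is the last vertex of its current leg. A weak deadlock set is then a non-empty set $Q$ of full stations such that the current leg of every item in $Q$ ends in $Q$. We use part (i) in Sections~\ref{sec:block} and~\ref{sec:hard}. The next section proves a generalization of it from scratch.

\section{The surplus of a state}\label{sec:surplus}

We first group the parked items that obstruct the same traffic.

\begin{definition}[Clusters and Orderly States]
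Join two occupied unit vertices if some leg of some route, current or not, contains both. The connected components of the resulting graph are the \emph{clusters}. A parked item \emph{waits for} another parked item if the latter sits on the current leg of the former. The state is \emph{orderly} if this relation has no directed cycle.
\end{definition}

Each leg meets at most one cluster, and a parked item waits only for items of its own cluster.

The \emph{nodes} of a state are its stations and its clusters. We set $\beta(v)=b(v)$ for a station $v$, and $\beta(Z)=1$ for a cluster $Z$, whatever its size. The \emph{home} of an item is the node where it sits. If an item sits at a station and its current leg meets a cluster, its \emph{head} is that cluster. For any other item, the head is the last vertex of the current leg if this is a station, and otherwise the item has no head.

\begin{definition}[Claims and Surplus]
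The \emph{claims} are the following sets of nodes, counted with multiplicity:
\begin{itemize}
\item for each item that has a head, the set consisting of its home and its head;
\item for each cluster $Z$ and each unordered pair of stations $u,v$ that are the ends of at least one leg meeting $Z$, one set $\{u,Z,v\}$, called a \emph{toll} of $Z$.
\end{itemize}
For a set $X$ of nodes let
\[
f(X)=\sum_{x\in X}\beta(x)-(\text{number of claims contained in }X).
\]
The \emph{surplus} is the minimum of $f(X)$ over all non-empty $X$, or $+\infty$ if there are no nodes.
\end{definition}

A toll accounts for the traffic between $u$ and $v$ that resumes when $Z$ has been emptied.

\begin{remark}\label{rem:wise}
A wise state is orderly and has no clusters. In it, $f(X)$ is the number of free slots in $X$ plus the number of items in $X$ whose current leg ends outside $X$. Hence its surplus is positive if and only if it has no weak deadlock set.
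\end{remark}

In Example 1 the clusters are the single vertices $z_i$, and no parked item waits for another. For each $i\ge1$ there are two claims $\{z_i,S_i\}$ and one toll $\{S_{i-1},z_i,S_i\}$. A station $S_i\in X$, together with $z_i$ and these claims, contributes at least $0$ to $f(X)$, and at least $1$ if it is the leftmost station of $X$. A cluster $z_i\in X$ with $S_i\notin X$ contributes $1$. So the surplus is positive.

\subsection{Recognizing positive surplus}

\begin{lemma}\label{lem:test}
Given the nodes, their sizes $\beta$ and the claims, one can decide in polynomial time whether $f(X)\ge1$ for all non-empty $X$.
\end{lemma}

\begin{proof}
For a node $x$, let $\beta_x$ be $\beta$ lowered by one at $x$. The condition holds if and only if, for every $x$, each set $X$ contains at most $\sum_{y\in X}\beta_x(y)$ claims. By Hall's theorem, this holds for a given $x$ if and only if each claim can be assigned to one of its nodes so that every node $y$ receives at most $\beta_x(y)$ claims. That is a maximum flow problem.
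\end{proof}

\subsection{Freeing the network}

Fix an orderly initial state with positive surplus. To \emph{advance} an item is to move it along the whole of its current leg. A \emph{stage} is a state reached from the initial one by advances. An advance never leaves an item on a unit vertex. Hence at any stage the parked items are initial ones that have not moved, and every leg is a leg of an initial route.

We keep the clusters of the initial state, as sets of vertices, and their tolls. A cluster is \emph{live} while it holds an item. At each stage the nodes are the stations and the live clusters, heads are defined with respect to the live clusters, and the tolls are the initial tolls of the live clusters. This defines $f$ at every stage. A stage is \emph{positive} if $f(X)\ge1$ for every non-empty $X$, and $X$ is \emph{tight} if $f(X)=1$.

An item at a station is \emph{ready} if its current leg meets no live cluster. A parked item is \emph{ready} if it waits for no item. In both cases all unit vertices ahead of the item on its current leg are empty. So a ready item can be advanced if it has no head, or if its head is a free station. We call its advance \emph{good} if
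\begin{itemize}
\item it has no head, or
\item its head is a free station $v$, and every tight set containing $v$ also contains its home.
\end{itemize}

\begin{lemma}\label{lem:keep}
A good advance takes a positive stage to a positive stage.
\end{lemma}

\begin{proof}
Let $p$ be the advanced item, $x$ its home and $v$ the last vertex of its current leg. Let $f'$ be the function $f$ after the advance, and let $X$ be a non-empty set of nodes of the new stage. If $p$ has a claim after the advance, then $v$ is a station, the new claim contains $v$, and the old claim was $\{x,v\}$.

Suppose first that the live clusters do not change. Then only the claim of $p$ changes. So $f'(X)\ge f(X)$ unless $v\in X$ and $x\notin X$. In that case $X$ was not tight, and $f'(X)\ge f(X)-1\ge1$.

Suppose now that $x$ is a cluster $Z$ and $p$ is its last item. The node $Z$ and its tolls disappear. Apart from $p$, the only items whose claims change are those that had head $Z$; call them \emph{released}. A released item at a station $u$ had the claim $\{u,Z\}$. Its current leg meets no other cluster. So its new claim, if any, is a set $\{u,u'\}$ such that $\{u,Z,u'\}$ was a toll. There are two cases.

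$(i)$ \emph{The set $X\cup\{Z\}$ contained a toll of $Z$.} Every item whose new claim lies in $X$ had its old claim in $X\cup\{Z\}$, and the toll has disappeared. So $X$ now contains at least one claim fewer than $X\cup\{Z\}$ did. Since $\beta(Z)=1$, we get $f'(X)\ge f(X\cup\{Z\})\ge1$.

$(ii)$ \emph{It contained no toll of $Z$.} Then no released item has its new claim in $X$. So $f'(X)\ge f(X)$ unless the new claim of $p$ lies in $X$. In that case $v\in X$ and $Z\notin X$, so $X$ was not tight and $f'(X)\ge f(X)-1\ge1$.
\end{proof}

\begin{lemma}\label{lem:exists}
Every positive stage with at least one item admits a good advance.
\end{lemma}

\begin{proof}
Suppose that there is none. As the waiting relation is acyclic, each live cluster holds a ready item; choose one for each. Call these items, and all items at stations, \emph{active}. There is at least one active item.

Every active item has a head: if it is not ready its head is a cluster, and a ready item without a head would give a good advance. Also, an active item whose head is a station is ready. Call a claim \emph{extra} if it is not the claim of an active item. Every extra claim contains a cluster.

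For a set $X$ of nodes, let $\varphi(X)$ be the number of free slots at its stations. Let $d(X)$ be the number of active items with home in $X$ and head outside $X$, and $e(X)$ the number of extra claims contained in $X$. Each cluster has size $\beta=1$ and is the home of exactly one active item, so
\begin{equation}\label{eq:f}
f(X)=\varphi(X)+d(X)-e(X).
\end{equation}

The indicator that $X$ contains a fixed claim is supermodular, so $f$ is submodular. If two tight sets $X,X'$ intersect, then $f(X\cap X')+f(X\cup X')\le2$, and so $X\cap X'$ is tight. Hence a node $v$ that lies in some tight set lies in a unique minimal one, $X_v$.

Let $F_0$ be the set of free stations that lie in no tight set, and $F_1$ the set of the other free stations. Since no advance is good:
\begin{enumerate}
\item[(a)] no active item has its head in $F_0$;
\item[(b)] for $v\in F_1$, no active item with home in $X_v$ has head $v$.
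\end{enumerate}
Partition $F_1$ into classes according to the set $X_v$. For a class $C$ with common set $X$, let $\mathcal E_C$ consist of the extra claims that are contained in $X$ and meet $C$.

\smallskip
{\bf Claim:} \emph{$|\mathcal E_C|\ge\varphi(C)$ for each class $C$, and the families $\mathcal E_C$ are pairwise disjoint.}

By (b), no active item with home in $X$ has its head in $C$. If $X=C$, then $X$ contains no claim of an active item. It contains no extra claim either, since it consists of stations. Then $f(X)\ge2$, which is impossible as $X$ is tight. So $X\setminus C$ is non-empty. Moreover $d(X\setminus C)\le d(X)$ and $e(X\setminus C)=e(X)-|\mathcal E_C|$. By~\eqref{eq:f},
\[
1\le f(X\setminus C)\le f(X)-\varphi(C)+|\mathcal E_C|=1-\varphi(C)+|\mathcal E_C|.
\]
Next, let a claim belong to both $\mathcal E_C$ and $\mathcal E_{C'}$. It contains some $v\in C$ and some $v'\in C'$, and it lies in $X_v\cap X_{v'}$. By minimality $X_v\subseteq X_{v'}$ and $X_{v'}\subseteq X_v$, so $C=C'$. This proves the claim.

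\smallskip
Let $Y$ be the set of all nodes outside $F_0$. By (a) it contains the head of every active item, so $Y\ne\emptyset$ and $d(Y)=0$. It also contains every tight set, so the claim gives $e(Y)\ge\varphi(F_1)=\varphi(Y)$. Now~\eqref{eq:f} yields $f(Y)\le0$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:surplus}
On any network, an orderly state with positive surplus is safe. These conditions can be tested in polynomial time and, when they hold, a sequence of moves delivering all items can be found in polynomial time.
\end{theorem}

\begin{proof}
The test consists of an acyclicity check and Lemma~\ref{lem:test}. By Lemmas~\ref{lem:keep} and~\ref{lem:exists}, every non-empty positive stage has an advance that leads to a positive stage. We find one by trying each item and applying Lemma~\ref{lem:test}. Each advance removes a leg, so the network is empty after as many advances as there are legs.
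\end{proof}

By Remark~\ref{rem:wise}, Theorem~\ref{thm:OR}(i) is the case without parked items.

\section{Blocking sets}\label{sec:block}

We turn to exact characterizations. In Example 2 the item at $z$ hides the deadlock, because $z$ is the wise follower of the other two items. The next definition looks past such items.

\begin{definition}[Blocking Set]
A non-empty set $Q$ of full vertices is a \emph{blocking set} if the current leg of every item in $Q$ contains a vertex of $Q$ other than its initial vertex.
\end{definition}

Every weak deadlock set is a blocking set. The two notions agree when all parked items are at leaves, since a leaf is never an inner vertex of a leg.

Blocking sets can be found in polynomial time. Start from the set of all full vertices, and repeatedly discard a vertex holding an item that violates the condition. No vertex of a blocking set is ever discarded, and the final set, if non-empty, is a blocking set.

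The next lemma adapts the proof of Theorem 2 in~\cite{OR}. Its hypothesis says that every edge at a unit vertex is a bridge.

\begin{lemma}\label{lem:block}
If no unit vertex lies on a cycle, then a state with a blocking set is bound to deadlock.
\end{lemma}

\begin{proof}
The empty state has no blocking set, so it suffices to show that there is still one after any move. Let $Q$ be a blocking set, and let an item $p$ move from $u$ to $v$. Since $v$ was free, $v\notin Q$. If $u\notin Q$, then $Q$ remains a blocking set.

Let $u\in Q$. The current leg of $p$ contains a vertex $q\in Q$ beyond $v$. So $v$ is a unit vertex, it is full after the move, and $uv$ is a bridge. Let $Y$ be the vertex set of the component of $G-uv$ that contains $v$. We check that $Q'=(Q\cap Y)\cup\{v\}$ is a blocking set after the move.

Its vertices are full, since $u\notin Y$. The new current leg of $p$ contains $q$, and $q\in Y$ because the route is simple. The current leg of any other item in $Q'$ contains a further vertex of $Q$. Either that vertex is in $Y$, or the leg crosses the bridge and so contains $v$.
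\end{proof}

\begin{definition}[Contested Item]
Let an item be parked at $z$, with next vertex $w$. It is \emph{opposed} if some route steps from $w$ to $z$, and \emph{followed} if some route steps into $z$ from another neighbour. It is \emph{contested} if it is both opposed and followed.
\end{definition}

\begin{theorem}\label{thm:exact}
Suppose that no unit vertex lies on a cycle and that no parked item is contested. Then the state is safe if and only if it has no blocking set, and this can be decided in polynomial time.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:block}, it remains to show that a state without blocking sets is safe. We use induction on the number of items. Deleting items creates neither a blocking set nor a contested item, so every proper subset of the items forms a safe state.

Let $U$ be the set of occupied unit vertices. For $z\in U$, let $p_z$ be the item at $z$ and $w_z$ its next vertex. For a neighbour $y$ of $z$, let $G_{z,y}$ be the component of $G-zy$ that contains $y$. It does not contain $z$.

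Suppose that some $G_{z,y}$ holds items, while no route steps from $y$ to $z$. These items never leave $G_{z,y}$, and $p_z$ is not among them. We can deliver them first and the others afterwards, using induction twice. So we may assume:
\begin{quote}
$(*)$ if no route steps from $y$ to $z\in U$, then $G_{z,y}$ holds no item.
\end{quote}
If some $p_z$ is not opposed, then by $(*)$ the rest of its route is empty. We deliver it and use induction.

We may thus assume that every $p_z$ is opposed, and hence not followed. Let $B_z$ be the union of the components $G_{z,y}$ with $y\ne w_z$. By $(*)$ it holds no item. A route that enters $z$ comes from $w_z$, and then it either ends at $z$ or continues within $B_z$.

Build an auxiliary instance as follows. End each route at the first vertex of $U$ that it enters, if there is one. For each $z\in U$, raise $b(z)$ to $2$ and add a second copy of $p_z$. The auxiliary state is wise and has the same full vertices as the original one. Each of its current legs is an initial part of the original current leg. So a weak deadlock set in it would be a blocking set of the original state. By Theorem~\ref{thm:OR}(i), the auxiliary state is safe.

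Take a sequence of moves that empties it. For each $z\in U$, identify $p_z$ with the copy that leaves $z$ first, and ignore the other copy. We replay the remaining moves in the original instance, keeping each undelivered item at the same vertex as its counterpart.

A move into a vertex outside $U$ is possible, because that vertex has the same size and holds no more items than in the auxiliary instance. A move into $z\in U$ is a delivery in the auxiliary instance. It needs a free slot at $z$, so $p_z$ has left and $z$ is empty in the original instance. Also $B_z$ is empty, since no auxiliary route meets it. We can therefore move the item into $z$ and on to its true destination at once. In this way all items are delivered.
\end{proof}

If $b\ge2$, both hypotheses hold trivially and blocking sets are strong deadlock sets, so we recover the theorem of~\cite{BBB}. An item parked at a leaf is never followed, so we also recover Theorem~\ref{thm:OR}(ii).

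\section{A single unit vertex}\label{sec:hard}

We reduce from \textsc{3-sat} in two steps. The first leads to a problem on trails in a digraph. The second makes the only free slot of a tree network trace such a trail.

\subsection{From formulas to trails}

Let $\Phi$ have variables $x_1,\dots,x_n$ and clauses $C_1,\dots,C_m$, each with three occurrences of literals. The digraph $H$ has nodes $s_1,\dots,s_{n+1}$, $v_1,\dots,v_n$, $c_1,\dots,c_{m+1}$ and $c'_1,\dots,c'_m$, and two nodes $d_o,h_o$ for each occurrence $o$. We call $d_o$ a \emph{door} and write $t=c_{m+1}$. The \emph{early} arcs are:
\begin{itemize}
\item $(s_i,v_i)$ for $i=1,\dots,n$, and $(s_{n+1},c_1)$;
\item for each of the two literals of $x_i$, the arcs of a directed path, its \emph{chain}, from $v_i$ to $s_{i+1}$ whose inner nodes are the doors of the occurrences of that literal;
\item $(d_o,h_o)$ and $(h_o,d_o)$ for each occurrence $o$;
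\item $(c_j,d_{o_1})$, $(c_j,c'_j)$, $(c'_j,d_{o_2})$ and $(c'_j,d_{o_3})$, where $o_1,o_2,o_3$ are the occurrences in $C_j$.
\end{itemize}
There is also a \emph{late} arc $(d_o,c_{j+1})$ for each occurrence $o$ in $C_j$.

The digraph has no loops. At most three arcs enter each node, and none enters $s_1$. A door is the tail of two early arcs and one late arc. Any other node is the tail of at most two arcs, all early, and no arc leaves $t$.

A \emph{legal trail} is a directed walk from $s_1$ to $t$ that repeats no arc, and that uses a late arc only after both early arcs with the same tail.

\begin{lemma}\label{lem:trail}
$H$ has a legal trail if and only if $\Phi$ is satisfiable.
\end{lemma}

\begin{proof}
Given a satisfying assignment, go from $s_1$ to $c_1$ along the chains of the true literals, making the detour through $h_o$ at each door $d_o$. Then, for $j=1,\dots,m$, go from $c_j$ to the door of a true occurrence in $C_j$ and take its late arc. This trail is legal.

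Conversely, take a legal trail, and suppose that it visits a door $d_o$. Its last departure from $d_o$ is not towards $h_o$, so it is by the chain arc or by the late arc. In both cases the chain arc leaving $d_o$ is used. Repeating this argument along the chain, we see that the last arc of the chain is used. Only one arc leaves $s_{i+1}$, so this node is entered at most once. Hence the trail does not visit doors on both chains of $x_i$. Some assignment therefore makes the literals of all visited doors true.

Suppose that the trail visits $c_{j+1}$, with $j\ge1$. It arrives by the late arc of a door $d_o$ with $o$ in $C_j$. This door is left three times, so all three arcs entering it are used. One of them comes from $c_j$ or $c'_j$, so $c_j$ is visited. Going backwards from $t=c_{m+1}$, we find a visited door in every clause.
\end{proof}

\subsection{From trails to states}

The tree $T$ consists of paths that share one end $w$. One of them is $w,z,a$. For each node $y\ne t$ of $H$ there is a path $w,y^1,y^2,y^3,y^4$, and for $t$ there is the path $w,t^1$. The vertices $y^i$ with $i\ge1$ form the \emph{arm} of $y$, and we write $y^0=w$. We set $b(z)=1$ and $b=2$ elsewhere.

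In a tree the destination determines the route. An item has \emph{type $y$} if its destination is the last vertex of the arm of $y$, and \emph{type $\bot$} if its destination is $a$. The state $\Sigma$ is as follows.
\begin{itemize}
\item Each arc $(y,y')$ of $H$ has its own item, of type $y'$. It sits at $y^1$ if the arc is early, and at $y^2$ if the arc is late.
\item All other slots of the arms hold items of type $\bot$.
\item The vertex $w$ holds one item, of type $s_1$.
\item The vertices $z$ and $a$ are full of items of type $t$.
\end{itemize}
The only free slot is at $w$. At any time, an item on the arm of $y$ is \emph{outbound} if it has type $y$. Otherwise it started on this arm and is heading for $w$, and we call it \emph{inbound}. Since $H$ has no loops, all items on the arms are initially inbound. Whenever $w$ holds a single item, we call that item the \emph{token}.

\begin{lemma}\label{lem:yes}
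If $H$ has a legal trail, then $\Sigma$ is safe. Moreover, it can be emptied by a sequence whose first move takes the item of $(s_1,v_1)$ to $w$.
\end{lemma}

\begin{proof}
We follow the trail and maintain these properties.
\begin{itemize}
\item The only free slot is at $w$, and the type of the token is the current node of the trail.
\item If the trail has so far left $y$ exactly $k$ times, then each of $y^1,\dots,y^k$ holds one inbound and one outbound item. The other vertices of the arm hold two inbound items.
\end{itemize}
Consider the $k$-th departure from $y$, where $k\le3$. For $i=1,\dots,k$ in this order, move an inbound item from $y^i$ to $y^{i-1}$. Then, for $i=k,\dots,1$, move the item of type $y$ from $y^{i-1}$ to $y^i$. Each move enters the vertex that has the free slot, and no item is delivered. The second property is restored, and the item that entered $w$ is the new token.

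We can make this token the item of the arc taken by the trail. For $k=1$ the arc is early, and we choose its item at $y^1$. For $k=2$ the arc is the other early arc, and its item is the only inbound one at $y^1$. During this second departure we bring the item of the late arc, if there is one, from $y^2$ to $y^1$. That item then enters $w$ for $k=3$. In particular, the very first move is the one stated in the lemma.

At the end of the trail the token has type $t$. Move an item from $t^1$ to $w$, deliver the item of type $t$ from $w$ to $t^1$, and move the item at $z$ to $w$. The state is now wise.

Suppose that it has a weak deadlock set $Q$. The vertex $t^1$ is free, and $w$ holds an item heading for it, so neither is in $Q$. Every other occupied vertex holds an item whose current leg ends closer to $w$. A vertex of $Q$ closest to $w$ thus gives a contradiction. By Theorem~\ref{thm:OR}(i), the state is safe.
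\end{proof}

\begin{lemma}\label{lem:no}
If $\Sigma$ is safe, then $H$ has a legal trail.
\end{lemma}

\begin{proof}
Fix a sequence of moves that empties $\Sigma$, and consider only the states before the first delivery. Each of them is safe and has exactly one free slot. A move from $u$ to $v$ takes this slot from $v$ to $u$.

The item at $z$ does not move in this period. If it did, all stations would be full right after its move. As $z$ is not a destination, the stations would form a blocking set, contrary to Lemma~\ref{lem:block}. So $z$ and $a$ stay full.

\smallskip
{\bf Claim:} \emph{If the free slot is at $y^k$ with $k\ge1$, then each of $y^0,\dots,y^{k-1}$ holds an item of type $y$.}

Suppose that $y^i$, with $i<k$, holds none. Then no item at $y^i$ has next vertex $y^{i+1}$. Remove $y^{i+1}$ and the vertices beyond it from $T$. The remaining vertices are full and form a strong deadlock set, which is impossible in a safe state. This proves the claim.

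\smallskip
For $y\ne t$ there are at most three items of type $y$, so the free slot never reaches $y^4$. Hence the first delivery takes place at $t^1$, and the free slot reaches $t^1$ before it.

An \emph{excursion to $y$} starts when an item $p$ moves from $y^1$ to $w$, and lasts until the free slot returns to $w$. The item $p$ was inbound, so it does not have type $y$. By the claim, the old token has type $y$. The free slot can return to $w$ only by a move from $w$ to $y^1$, which must be made by the old token. Then $p$ becomes the token.

List the excursions up to the first one to $t$. The first in the list is to $s_1$. If an excursion to $y$ is followed by one to $y'$, then the item that started the former was initially on the arm of $y$ and has type $y'$. So it is the item of an arc $(y,y')$. No item enters $w$ twice. These arcs therefore form a walk from $s_1$ to $t$ without repeated arcs.

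Suppose that the walk uses a late arc with tail $y$. Before entering $w$, the item of this arc moved from $y^2$ to $y^1$. Right after that move the free slot was at $y^2$. By the claim, $y^1$ then held this item and an item of type $y$. So the items of both early arcs with tail $y$ had already entered $w$, each starting an earlier excursion. Both arcs thus precede the late arc in the walk, and the walk is a legal trail.
\end{proof}

\begin{theorem}\label{thm:hard}
\textsc{dsp} is \textsc{np}-complete when one vertex has $b=1$ and all others have $b=2$, in each of the following cases:
\begin{enumerate}
\item[(i)] the network is a tree with only one vertex of degree more than two, and the state is orderly, has surplus zero and has no blocking set;
\item[(ii)] the network is a tree plus one edge, and the state is wise.
\end{enumerate}
\end{theorem}

\begin{proof}
A sequence that delivers all items has one move for each edge of each route, so the problem is in \textsc{np}.

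$(i)$ The state $\Sigma$ is built in polynomial time. By Lemmas~\ref{lem:trail}, \ref{lem:yes} and~\ref{lem:no}, it is safe if and only if $\Phi$ is satisfiable. It has one parked item, so it is orderly. The vertex $w$ is free, and the current legs of all items elsewhere lead towards $w$ without passing it. A vertex of a blocking set closest to $w$ would violate the definition, so there is no blocking set.

The only cluster is $\{z\}$, and the only toll is $\{w,\{z\},a\}$. Each node $x\ne w$ is the home of $\beta(x)$ items, and $w$ is the home of $\beta(w)-1$. Since the toll contains $w$, we have $f\ge0$. Every item has a head, so $f=0$ on the set of all nodes.

$(ii)$ Let $\Sigma'$ be obtained from $\Sigma$ by moving the item of $(s_1,v_1)$ from $s_1^1$ to $w$. If $\Sigma'$ is safe then so is $\Sigma$, and the converse holds by Lemmas~\ref{lem:no} and~\ref{lem:yes}.

Add the edge $s_1^1z$ to $T$. In $\Sigma'$, put the item at $z$ into the free slot of $s_1^1$ and give it the route $s_1^1,z,w,t^1$. Leave all other routes unchanged. The resulting state $\Sigma''$ is wise, and $z$ is its only free vertex.

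The items at $w$ have types $s_1$ and $v_1$. So the only items that can move are the relocated one and the two at $a$. If an item from $a$ moves, all vertices other than $a$ form a strong deadlock set. If the relocated item moves, we obtain $\Sigma'$, in which no route uses the new edge. Hence $\Sigma''$ is safe if and only if $\Sigma'$ is, that is, if and only if $\Phi$ is satisfiable.
\end{proof}

\section{Concluding Remarks}\label{sec:end}

The sufficient condition for wise states extends, through the surplus, to orderly states on any network. The characterization for trees extends to states without contested items on networks where no unit vertex lies on a cycle. One contested item, or one unit vertex on a cycle, already makes the problem \textsc{np}-complete. Positive surplus is not necessary for safety: the states $\Sigma$ of satisfiable formulas are safe and have surplus zero.

Our proofs suggest the following questions.
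\begin{enumerate}
\item The tree in Theorem~\ref{thm:hard} has a vertex of large degree. Is \textsc{dsp} with a single unit vertex hard on trees of maximum degree three?
\item Is \textsc{dsp} polynomial on trees when both the number of leaves and the number of parked items are bounded?
\item A cluster whose legs join $k$ stations may have $\binom k2$ tolls. Does Theorem~\ref{thm:surplus} remain true if a set containing the cluster and $j\ge1$ of these stations is charged at most $j-1$ of its tolls?
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{AGHU} M. Abrahamsen, T. Geft, D. Halperin and B. Ugav. Coordination of multiple robots along given paths with bounded junction complexity. \emph{Proc. AAMAS}, 2023. arXiv:2303.00745.

\bibitem{ADGV} G. Aloupis, E. D. Demaine, A. Guo and G. Viglietta. Classic Nintendo games are (computationally) hard. \emph{Theoretical Computer Science} 586, 2015.

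\bibitem{AIP} C. Arbib, G. F. Italiano and A. Panconesi. Predicting deadlock in store-and-forward networks. \emph{Networks} 20(7):861--881, 1990.

\bibitem{BBB} J. B{\l}a\.zewicz, D. P. Bovet, J. Brzezi\'nski, G. Gambosi and M. Talamo. Optimal centralized algorithms for store-and-forward deadlock avoidance. \emph{IEEE Transactions on Computers} 43, 1994.

\bibitem{DTA} H. Doshi, A. Tripathi, K. Agarwal, H. Khadilkar and S. Kalyanakrishnan. Linear-time optimal deadlock detection for efficient scheduling in multi-track railway networks. \emph{Proc. IJCAI}, 5799--5807, 2024.

\bibitem{LR} M. Lawley and S. Reveliotis. Deadlock avoidance for sequential resource allocation systems: hard and easy cases. \emph{International Journal of Flexible Manufacturing Systems} 13, 2001.

\bibitem{LNZK} Z. Lin, A.-T. Nguyen, H. Zhang and Y. Kawahara. OpenRing: deadlock-free execution of any planner on AGV floors with one-way lanes. arXiv:2611.27127, 2026.

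\bibitem{Lov} L. Lov\'asz. On two minimax theorems in graph. \emph{Journal of Combinatorial Theory, Series B} 21, 1976.

\bibitem{OR} G. Oriolo and A. Russo Russo. Avoiding deadlocks via weak deadlock sets. arXiv:2410.05175, 2024.

\bibitem{RLF} S. Reveliotis, M. Lawley and P. Ferreira. Polynomial-complexity deadlock avoidance policies for sequential resource allocation systems. \emph{IEEE Transactions on Automatic Control} 42, 1997.

\end{thebibliography}
\end{document}
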